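# The Approximation Threshold of the Weighted Sparsity Problem with Bounded Weights

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Weighted Sparsity Problem (WSP) asks for row operations that minimize the total weight of the non-zeros of a matrix, each non-zero having the weight of its column. Under a non-degeneracy assumption called the Matching Property, WSP is polynomial if the weights are equal or if every column has at most two non-zeros, and McCormick and Chang showed that it is NP-Hard in general. Keeping this assumption, we determine how far the two polynomial cases extend. Fix $c\ge3$ and a rational $\rho>1$, and allow $c$ non-zeros per column and weights in $[1,\rho]$. We show that the approximation threshold of WSP is exactly

$$\frac{c\rho}{c+2\rho-2}.$$

Every larger constant ratio is achieved by a polynomial algorithm. Every smaller one is NP-Hard, even with only the weights $1$ and $\rho$. The reduction is deterministic for sparsity patterns, and randomized when numerical entries must be supplied. In the same sense, the one-row problem has the strictly larger threshold $\rho$.

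## 0. Introduction

A system of linear constraints can often be rewritten with fewer non-zeros before it is handed to an optimization algorithm. Some columns enter a basis more often than others, so some non-zeros are more worth removing. McCormick and Chang (1993) modeled this by giving column $j$ a positive weight $w_j$. Let $w(v)$ be the total weight of the columns in which a row vector $v$ is non-zero. Their problem is the

> **Weighted Sparsity Problem (WSP):** Given an $m\times n$ matrix $A$ of full row rank and weights $w$, find a basis $v_1,\dots,v_m$ of the row space of $A$ that minimizes $\sum_i w(v_i)$.

We write $\mathrm{OPT}(A)$ for the minimum. They also studied the

> **One Row Weighted Sparsity Problem (ORWSP):** Given also a row $i$, minimize $w(xA)$ subject to $x_i=1$.

Both problems are NP-Hard even with equal weights unless accidental cancellation is excluded. As in their paper, we exclude it by assuming the Matching Property (MP), defined in Section 1.

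Two polynomial cases are then of particular interest. Hoffman and McCormick (1984) solved the case of equal weights, and McCormick and Chang solved the case of two non-zeros per column. The latter paper also proves NP-Hardness with three non-zeros per row and column. That proof uses five distinct weights whose ratios grow with the instance, and it gives no constant gap. It therefore leaves open what happens for nearly equal weights, for two distinct weights, and for approximate solutions.

We settle these questions for every fixed bound $\rho$ on the ratio of the weights and every fixed bound $c$ on the number of non-zeros per column. Scale the weights to lie in $[1,\rho]$, and define

$$\alpha=\alpha(c,\rho)=\frac{c\rho}{c+2\rho-2}.$$

We call a number the *threshold* of a problem if every larger constant ratio is achievable in polynomial time, while no smaller one is unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Our main result is that $\alpha$ is the threshold of WSP under (MP).

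The formula equals $1$ precisely when $\rho=1$ or $c=2$, the two polynomial cases above. Otherwise it is less than both $\rho$ and $c/2$. For example, with three non-zeros per column and weights $1$ and $2$, the threshold is $6/5$.

The table gives the thresholds under (MP) for fixed rational $\rho>1$. An entry P means that an exact polynomial algorithm exists. Rows are unrestricted in the last two cases.

| | at most 2 nz/col | fixed bound on nz/row | at most $c$ nz/col, $c\ge 3$ | no bound on nz/col |
|---|---|---|---|---|
| ORWSP | P, Thm 1.2 | P, Cor 2.4 | $\rho$, Cor 3.5 | $\rho$, Cor 3.5 |
| WSP | P, Thm 1.2 | P, Cor 2.4 | $\alpha(c,\rho)$, Thms 3.1, 4.1 | $\rho$, Cor 3.5 |

The closest earlier work on approximation that we know of is Gottlieb and Neylon (2016). They show that unweighted sparsification of arbitrary matrices is hard to approximate within $2^{\log^{0.5-o(1)}n}$, assuming that NP has no quasi-polynomial algorithms. Such a bound must depend on the failure of (MP), since the unweighted problem is polynomial under (MP). Zhong and Zhao (2017) treat the sparsest single vector for generic entries, also without weights. We know of no earlier constant-factor lower bound under (MP), and of no earlier constant guarantee better than the elementary $\min(c,\rho)$ recalled in Section 1.

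Section 2 translates cancellation into paths in a digraph. Section 3 proves the lower bound. Section 4 shows that it cannot be raised, by giving an algorithm that matches it. Section 5 has some closing remarks.

## 1. Review of Previous Results

A *matching* in a matrix is a set of non-zeros lying in distinct rows and distinct columns. Let $A_{IJ}$ be the submatrix on rows $I$ and columns $J$, with $\bullet$ standing for all rows or all columns. Unless we say otherwise, we assume the

> **Matching Property (MP):** The rank of each submatrix of $A$ equals the size of its largest matching.

Equivalently, every square submatrix with a perfect matching is non-singular. Numerical input to an algorithm is rational.

**Theorem 1.1** (Hoffman and McCormick (1984)): Under (MP), WSP and ORWSP are polynomial when all weights are equal.

**Theorem 1.2** (McCormick and Chang (1993), Section 4): Under (MP), WSP and ORWSP are polynomial when every column has at most two non-zeros.

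Ignoring the weights and applying Theorem 1.1 gives ratio $\rho$ for both problems. Leaving $A$ unchanged gives ratio $c$ for WSP, since row operations cannot turn a non-zero column into a zero one.

We shall use the exchange property behind the greedy algorithm for sparse bases (see Coleman and Pothen (1986)).

**Proposition 1.3:** Every vector $v$ of a subspace is spanned by those members of a minimum weight basis that have weight at most $w(v)$.

**Proof:** A heavier member appearing in the expansion of $v$ could be replaced by $v$. ∎

Our reduction starts from

> **Label Cover (LC):**
> *Instance:* A bipartite multigraph with edge set $E$, a label set $\Sigma$, and a map $f_e:\Sigma\to\Sigma$ for each edge $e=uv$, where $u$ is the left end.
> *Value:* The largest fraction of edges that one labeling $\sigma$ of the nodes can satisfy, where $e$ is satisfied if $f_e(\sigma(u))=\sigma(v)$.

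**Theorem 1.4** (Arora, et al. (1998); Raz (1998)): For every $\delta>0$ there is a $\Sigma$ for which it is NP-Hard to distinguish LC instances of value $1$ from those of value at most $\delta$.

## 2. Combinatorializing Cancellation

Let $|v|$ be the number of non-zeros of $v$, and let $\mathbf e_j$ be the $j$th unit vector. A function on columns, such as $w$, is extended to sets by summation. For a row set $U$, let $N(U)$ be the set of columns having a non-zero in $U$.

The first lemma is a form of the counting principle that underlies Theorem 1.1.

**Lemma 2.1:** Let $x\ne0$ have support $U$, let $b=xA$, and let $Z=\{j\in N(U)\mid b_j=0\}$. Then $Z$ can be matched into $U$, and $|Z|<|U|$. In particular,

$$|b|\ge |N(U)|-|U|+1. \tag{2.1}$$

**Proof:** By König's Theorem, the non-zeros of $A_{UZ}$ are covered by rows $U_1$ and columns $Z_1$ such that $U_1$ matches into $Z\setminus Z_1$ and $Z_1$ matches into $U\setminus U_1$. The columns $Z\setminus Z_1$ vanish on $U\setminus U_1$, so $x_{U_1}A_{U_1,Z\setminus Z_1}=0$. This submatrix has full row rank by (MP), which forces $U_1=\emptyset$.

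Each column of $Z$ has a non-zero in $U$, so $Z_1=Z$. Thus $A_{UZ}$ has rank $|Z|$. Its rows are dependent, so $|Z|<|U|$. ∎

Choose a maximum weight set $M$ of $m$ independent columns, and call its members *basic*. Number the columns so that $M=\{1,\dots,m\}$ and $a_{kk}\neq0$ for $k\in M$. An index in $M$ now names both a row and a column.

Form a digraph on the columns, with an arc $k\to j$ whenever $k\in M$, $j\ne k$ and $a_{kj}\ne0$. This is the standard digraph of a transversal matroid (see Ingleton and Piff (1973)). Non-basic nodes have no leaving arcs. With at most $c$ non-zeros per column, at most $c-1$ arcs enter a basic node and at most $c$ enter a non-basic one.

For $U\subseteq M$ put $\partial U=N(U)\setminus U$, and write $\partial k$ for $\partial\{k\}$. By (MP), $A_{UU}$ is non-singular. We call the rows of $A_{UU}^{-1}A_{U\bullet}$ the *reduced rows* of $U$. They span the same space as the rows in $U$, and the one indexed by $k$ equals $\mathbf e_k$ plus a vector supported in $\partial U$.

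**Lemma 2.2:** Let $x\neq0$ have support $U$, and let $b=xA$. There are node-disjoint paths, one ending at each $y\in\partial U$, with the following properties. The path to $y$ has all its other nodes in $U$, and it starts at a node $s(y)$ with $b_{s(y)}\ne0$. If $y$ is non-basic, then $w_{s(y)}\ge w_y$. A path may consist of a single node.

**Proof:** Let $\nu:Z\to U$ be the matching of Lemma 2.1. Follow $y,\nu(y),\nu(\nu(y)),\dots$ until reaching a node outside $Z$. Since $\nu$ is injective and its range misses $\partial U$, these sequences have no repetitions and are pairwise disjoint. Each stops in $N(U)\setminus Z$, the support of $b$. Reversing them gives the paths.

If $y$ is non-basic, match the tail of each arc of its path, as a row, to the head, as a column. This shows that $(M\cup\{y\})\setminus\{s(y)\}$ has a perfect matching, so it is independent by (MP). The choice of $M$ gives $w_{s(y)}\ge w_y$. ∎

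Spaces spanned by very sparse vectors can be handled by enumeration. This does not need (MP).

**Lemma 2.3:** Fix $L$ and $\rho$, and let the weights lie in $[1,\rho]$. If a given subspace $V$ is spanned by vectors with at most $L$ non-zeros, then a minimum weight basis of $V$ can be found in polynomial time.

**Proof:** By Proposition 1.3, each member of an optimal basis has weight at most $\rho L$, and so has at most $\rho L$ non-zeros. For every set $J$ of at most $\rho L$ columns, compute a basis for the vectors of $V$ supported in $J$, and pool all these bases. Each member of an optimal basis is a combination of pool vectors that are no heavier, and one of them can replace it. So the pool contains an optimal basis, which the greedy algorithm finds. ∎

**Corollary 2.4:** For fixed $\rho$ and $r$, WSP and ORWSP are polynomial when the weights lie in $[1,\rho]$ and each row has at most $r$ non-zeros.

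**Proof:** For WSP apply Lemma 2.3. For ORWSP try every support of size at most $\rho r$. ∎

Thus, unless $\mathrm P=\mathrm{NP}$, the growing weights in McCormick and Chang's reduction cannot be avoided. A reduction with bounded weights has to use long rows.

## 3. WSP is Hard to Approximate Below $\alpha$

**Theorem 3.1:** Fix $c\ge3$, a rational $\rho>1$, and $\varepsilon>0$. Suppose that we are given weights in $\{1,\rho\}$, a number $\kappa>0$, and a sparsity pattern with at most $c$ non-zeros per column and a matching that covers all rows. It is NP-Hard to distinguish between the following cases:

1. Every $A$ with this pattern and (MP) has $\mathrm{OPT}(A)\le\kappa$.
2. Every $A$ with this pattern and (MP) has $\mathrm{OPT}(A)>(\alpha-\varepsilon)\kappa$.

We first produce a gap close to $\rho$ using dense columns, and then split those columns. Encoding LC by linear combinations goes back to Arora, et al. (1997). Using many dense rows so that one hard subproblem dominates the objective follows Gottlieb and Neylon (2016). Column splitting is the folklore device that McCormick and Chang cite from Megiddo (1983), though here we need its exact cost.

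Fix a large integer $q\ge\max(\rho,6)$, and take an LC instance from Theorem 1.4 with $\delta=q^{-7}$. Delete isolated nodes, and replace each edge by $\lceil\rho\rceil$ parallel copies, so that all degrees are at least $\rho$. Let $\Delta$ be the largest degree. Then take enough disjoint copies of the instance that

$$p\equiv|E|\ \ge\ q|\Sigma|(\rho+1+2\Delta). \tag{3.1}$$

These steps take polynomial time and preserve the value.

The pattern $\mathcal H$ has three kinds of columns:

- an *edge column* $(e,s)$ of weight $\rho$, for each $e\in E$ and $1\le s\le q$;
- a *private column* $(e,s,a)$ of weight $1$, for each edge column $(e,s)$ and each $a\in\Sigma$;
- a block of $\deg(u)$ *label columns* of weight $1$, for each pair $(u,a)$ of a node and a label.

It has $p$ *top rows*, and one *choice row* for each private column. The non-zeros are as follows, where $e=uv$.

| | edge columns | private columns | label columns |
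|---|---|---|---|
| top row | all | none | none |
| choice row $(e,s,a)$ | $(e,s)$ | $(e,s,a)$ | all of blocks $(u,a)$ and $(v,f_e(a))$ |

Empty columns are discarded. Matching top rows to edge columns and choice rows to private columns covers all rows. By (3.1), the choice rows have total weight at most $p^2$.

**Lemma 3.2:** Let $H$ have pattern $\mathcal H$ and (MP).

(a) Every non-zero vector in its row space has weight at least $2\rho$.

(b) If the LC value is $1$, each top row can be reduced to weight at most $(q+2)p$ by adding multiples of choice rows. Hence $\mathrm{OPT}(H)\le(q+3)p^2$.

(c) If the LC value is at most $\delta$, every combination that uses a top row has weight at least $\rho(q-3)p$. Hence $\mathrm{OPT}(H)\ge\rho(q-3)p^2$.

**Proof:** Let $b=xH$, where $x\neq0$ has support $U$. Let $L_u$ be the set of labels $a$ such that $N(U)$ meets block $(u,a)$. The number of label columns in $N(U)$ is

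$$\lambda=\sum_u\deg(u)|L_u|=\sum_{uv\in E}(|L_u|+|L_v|).$$

The rows in $U$ match into edge and private columns, so (2.1) gives $|b|>\lambda$.

(a) If $U$ contains a choice row, then $\lambda\ge2\rho$. Otherwise (2.1) gives $|b|>(q-1)p\ge2\rho$.

(b) Let $\sigma$ satisfy every edge. Cancel the entry of the top row in each edge column $(e,s)$, where $e=uv$, using choice row $(e,s,\sigma(u))$. The fill-in lies in $qp$ private columns and in the blocks $(u,\sigma(u))$ of the nodes on both sides. These blocks contain $2p$ columns. The reduced top rows and the choice rows form a basis.

(c) If $\lambda\ge q^2p$, then $w(b)\ge\rho qp$ and we are done. Otherwise fewer than $p/q$ edges have $|L_u|+|L_v|>q^3$.

Call an edge *touched* if $U$ contains one of its choice rows. Label each node $u$ independently and uniformly from $L_u$, or arbitrarily if $L_u$ is empty. A touched edge with $|L_u|+|L_v|\le q^3$ is satisfied with probability at least $q^{-6}$. There are therefore at most $q^6\delta p=p/q$ such edges, and at most $2p/q$ touched edges in all.

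Thus at least $(q-2)p$ edge columns belong to untouched edges. On these columns $b$ is a non-trivial combination of the top rows. Any $p$ of them form a non-singular submatrix with the top rows, so $b$ vanishes in fewer than $p$ of them. This gives $w(b)\ge\rho(q-3)p$. Finally, at least $p$ members of any basis use a top row. ∎

We now form a pattern $\mathcal A$ by splitting every column of $\mathcal H$. A column with $d$ non-zeros becomes a sequence of $\lceil d/(c-2)\rceil$ *pieces*, each with the weight of the original column. Its non-zeros are distributed among the pieces, at most $c-2$ to each. For every two consecutive pieces we add a *link row* that is non-zero in just those two.

Each column of $\mathcal A$ has at most $c$ non-zeros. The link rows of a column can be matched to its pieces so as to miss any one prescribed piece. Hence $\mathcal A$ has a matching that covers all rows.

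Let $h$ be the number of link rows of edge columns, and let $l$ be the number of other link rows, which we call *light*. Since $q\le p$,

$$\Big(\frac q{c-2}-1\Big)p^2\le h\le\frac{q}{c-2}\,p^2,\qquad l\le p^2. \tag{3.2}$$

**Lemma 3.3:** For every $A$ with pattern $\mathcal A$ and (MP), there is an $H$ with pattern $\mathcal H$ and (MP) such that

$$\mathrm{OPT}(H)+2\rho h\ \le\ \mathrm{OPT}(A)\ \le\ \mathrm{OPT}(H)+2\rho h+2l.$$

**Proof:** The link rows of column $j$ form a bidiagonal matrix on its pieces. Its null space is spanned by a vector $z^j$ with no zero entry. Define a linear map $\Pi$ by letting $(\Pi v)_j$ be the inner product of $z^j$ with the part of $v$ on the pieces of $j$. The kernel of $\Pi$ is the span of the link rows. Let $H$ consist of the images of the other rows. It has pattern $\mathcal H$.

Suppose that a square submatrix $H_{IJ}$ has a perfect matching. Consider the square submatrix of $A$ whose rows are $I$ and the link rows of $J$, and whose columns are the pieces of $J$. It also has a perfect matching, so it is non-singular. A dependency among the rows of $H_{IJ}$ would lift to a dependency among its rows. Therefore $H$ has (MP).

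Each vector in the row space of $H$ has a preimage of the same weight that uses one piece per column. This preimage lies in the row space of $A$. Lifting an optimal basis in this way and adding the link rows proves the upper bound.

For the lower bound, take any basis of the row space of $A$, and choose members whose images form a basis for $H$. Since $w(\Pi v)\le w(v)$, they weigh at least $\mathrm{OPT}(H)$. There are $h+l$ other members, and at least $h$ of them lie outside the span of the light link rows.

Let $v$ be one of these. If $\Pi v\ne0$, then $w(v)\ge2\rho$ by Lemma 3.2(a). If $\Pi v=0$, then $v$ is a combination of link rows that includes some from an edge column. The first and last pieces of that column met by these rows are non-zero in $v$, so again $w(v)\ge2\rho$. ∎

**Proof of Theorem 3.1:** Combine Lemmas 3.2 and 3.3 with (3.2). If the LC value is $1$, then

$$\mathrm{OPT}(A)\le\kappa\equiv\Big(q\,\frac{c+2\rho-2}{c-2}+5\Big)p^2 .$$

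If it is at most $\delta$, then

$$\mathrm{OPT}(A)\ge\Big(q\,\frac{c\rho}{c-2}-5\rho\Big)p^2 .$$

The ratio of these bounds tends to $\alpha$ as $q$ grows. ∎

Like the reduction of McCormick and Chang, ours specifies a pattern without numerical entries. No deterministic polynomial method is known for filling in an arbitrary pattern so that (MP) holds, since it would give a linear representation of any transversal matroid (see Koana and Kumabe (2026), Section 4). Random entries suffice, however.

**Corollary 3.4:** Fix $c,\rho,\varepsilon$ as in Theorem 3.1. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial algorithm has ratio $\alpha-\varepsilon$ for WSP on integer matrices with (MP), at most $c$ non-zeros per column, and weights in $\{1,\rho\}$.

**Proof:** Draw the non-zeros independently and uniformly from $\{1,\dots,10m2^{m+n}\}$. At most $2^{m+n}$ minors have a perfect matching, and each is a non-zero polynomial of degree at most $m$. By the bound of Schwartz (1980), (MP) holds with probability at least $9/10$. When it holds, the algorithm distinguishes the two cases of Theorem 3.1. ∎

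**Corollary 3.5:** Assume (MP) and fix a rational $\rho>1$. The threshold of WSP with unrestricted columns is $\rho$. The threshold of ORWSP is $\rho$ for every $c\ge3$, and also with unrestricted columns.

**Proof:** Theorem 1.1 gives ratio $\rho$. For WSP, note that $\alpha(c,\rho)\to\rho$ as $c\to\infty$.

For ORWSP take a top row of $\mathcal A$. The map $\Pi$ and the lifting in Lemma 3.3 show that its one-row optimum is the same in $A$ as in $H$. By Lemma 3.2 this is at most $(q+2)p$ in one case and at least $\rho(q-3)p$ in the other. Choose entries as in Corollary 3.4. ∎

## 4. WSP Can Be Approximated Within $\alpha+\varepsilon$

The loss from $\rho$ to $\alpha$ in Section 3 came from one particular way of splitting columns. We now show that no construction can do better.

**Theorem 4.1:** Fix $c\ge3$, $\rho>1$ and $\varepsilon>0$. There is a deterministic polynomial algorithm with ratio $\alpha+\varepsilon$ for WSP on matrices with (MP), at most $c$ non-zeros per column, and weights in $[1,\rho]$.

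The algorithm treats the rows that can be made very sparse by enumeration. It treats the others by minimum cuts, in which a column is priced at the cost of replacing it using the sparse rows. The cuts are those of Hoffman and McCormick (1984). Taking them with respect to a maximum weight matching was proposed as a heuristic by McCormick and Chang (1993, Section 5).

Fix a large integer $K\ge\rho$, and use the notation of Section 2. The **Pricing Algorithm** runs the following steps for each $L\in\{K^2,K^3,\dots,K^{K+1}\}$ and returns the best basis found.

**Step 1.** Call row $k$ *short* if some $U\subseteq M$ containing $k$ has $|\partial U|<L$, and *long* otherwise. Let $R$ be the set of short rows, $B$ the set of long rows, and $V$ the span of the short rows. Find a minimum weight basis of $V$, and let $S$ be its weight.

**Step 2.** For each $i\in B$, let $F_i$ be the set of non-basic columns in $\partial i$. For each column $j$ compute the *price*

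$$\pi^i_j=\min\{\,w(\operatorname{supp}v\setminus F_i)\mid v\in\mathbf e_j+V\,\}$$

and a minimizer $v^i_j$. Then find a set $U$ attaining

$$g_i=w(F_i)+\min_{i\in U\subseteq M}\pi^i(\partial U). \tag{4.1}$$

In each reduced row of $U$, replace $\mathbf e_j$ by $v^i_j$ for all $j\in\partial U$. Call the results the *candidates* for $i$.

**Step 3.** Start with the basis of $V$ together with the long rows. In turn, replace each long row by one of its candidates, keeping a basis.

We check that these steps can be carried out. If $|\partial U|<L$, then all rows of $U$ are short, and its reduced rows have at most $L$ non-zeros. So $V$ is spanned by such vectors, and Lemma 2.3 applies. Conversely, (2.1) shows that every vector of the row space with at most $L$ non-zeros lies in $V$.

Since $\pi^i_j\le w_j\le\rho$, a minimizer has at most $\rho$ non-zeros outside $F_i$. It can be found by trying all such supports and solving linear equations.

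For any non-negative $\pi$ we have $\pi(\partial U)=\pi(N(U))+\pi(M\setminus U)-\pi(M)$, so minimizing this over $U\ni i$ is a minimum cut problem. Join the source to each row $k$ with capacity $\pi_k$, taken to be infinite for $k=i$. Join each row to the columns of its non-zeros with infinite capacity, and each column $j$ to the sink with capacity $\pi_j$. This solves (4.1), and with unit prices it identifies the short rows.

Finally, row $i$ is a combination of its candidates and a vector of $V$. Some candidate therefore has a non-zero coefficient on row $i$ in the current basis, and can replace it. Each candidate has weight at most $g_i+\rho$, so the output has weight at most

$$S+\sum_{i\in B}g_i+\rho|B|. \tag{4.2}$$

We bound (4.2) in four lemmas, writing $\mathrm{OPT}$ for $\mathrm{OPT}(A)$. The first selects $L$ by a shifting argument in the manner of Hochbaum and Maass (1985).

**Lemma 4.2:** For some value of $L$ we have $|B|\le \mathrm{OPT}/K^2$, and there are vectors $b_i=x^iA$ for $i\in B$, with $x^i_i\ne0$, such that

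$$S+\sum_{i\in B}w(b_i)\le(1+\rho/K)\,\mathrm{OPT}.$$

**Proof:** Fix an optimal basis. The $K$ intervals $(L,\rho L]$ are disjoint. So for some $L$, the members with weights in this interval have total weight at most $\mathrm{OPT}/K$. Call them the middle members.

The members of weight at most $L$ lie in $V$. Extend them to a basis of $V$ using vectors of weight at most $\rho L$. By Proposition 1.3, $V$ lies in the span of the members of weight at most $\rho L$. Hence we add no more vectors than there are middle members, and the added weight is at most $\rho\,\mathrm{OPT}/K$.

Complete this to a basis of the row space using $|B|$ members of the optimal basis. Each has weight more than $L\ge K^2$, which bounds $|B|$. They are independent modulo $V$, so their multipliers on the long rows form a non-singular matrix. We can therefore index them by $B$ with $x^i_i\neq0$. ∎

Fix this $L$. Let $\pi_j=\min\{w(v)\mid v\in\mathbf e_j+V\}$ be the price of $j$ when no columns are free.

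**Lemma 4.3:** The prices have the following properties.

(a) $\pi^i_j\le\pi_j\le w_j$, and $\pi^i_j=0$ for $j\in F_i$. Every price is $0$ or at least $1$.

(b) If $k$ is short and $j\in N(k)$, then $\pi^i_j\le\pi^i(N(k)\setminus\{j\})$. The same holds for $\pi$.

(c) If $k$ is short and $\pi^i_k=0$, then $\pi^i_j=0$ for every $j$ reachable from $k$.

(d) $2\pi(R)\le S$.

**Proof:** Part (a) is immediate. For (b), row $k$ expresses $\mathbf e_j$ modulo $V$ in terms of the other unit vectors of $N(k)$. Substitute the minimizer for each of those.

For (c), there is a vector $xA\in V$ that equals $\mathbf e_k$ plus a vector supported in $F_i$. The support $U$ of $x$ lies in $R$. The set $Z$ of Lemma 2.1 contains $U\setminus\{k\}$ and is smaller than $U$. Hence $k\in U$ and $Z=U\setminus\{k\}$, so $\partial U\subseteq F_i$. The reduced rows of $U$ now show that $\pi^i$ vanishes on $U$. No arc leaves $F_i$, so every node reachable from $k$ lies in $U\cup F_i$.

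For (d), $A_{RR}$ is non-singular, so the basis from Step 1 can be indexed as $v_k$, $k\in R$, with $v_k$ non-zero in column $k$. Using $v_k$ to cancel $\mathbf e_k$ gives $\pi_k\le w(v_k)-w_k$. Also $\pi_k\le w_k$, so $2\pi_k\le w(v_k)$. ∎

The vector $b_i$ can be cheaper than the corresponding cut, because a path from Lemma 2.2 may start at a light column and end at an expensive one. The next lemma isolates these paths. It also limits the use of one long row by another.

Let $W\subseteq M$ be maximal under inclusion subject to

$$|\partial W|\le K\,|W\cap B|. \tag{4.3}$$

Such a set exists, since the empty set satisfies (4.3).

**Lemma 4.4:** For each $i\in B$ there is a set $U_i\subseteq M$ containing $i$, together with a family of node-disjoint *gain paths*, as follows. Let $G_i$ be the set of first nodes of these paths.

(1) Each gain path ends at a basic node $y\in\partial U_i$ and has its other nodes in $U_i\cap(R\cup W)$. Its first node $s$ satisfies $w_s<\pi^i_y$.

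(2) $U_i\cap B\subseteq W\cup\{i\}$.

(3) Every node of $N(U_i)$ outside $G_i\cup\{i\}$ is entered by an arc from $U_i$.

(4) Let $Q_i$ be the set of non-basic nodes of $\partial U_i$, and $Y_i$ the set of basic nodes of $\partial U_i$ at which no gain path ends. Then

$$\ell_i\equiv w(Q_i)+\pi^i(Y_i)+w(G_i)\le(1+2\rho/K)\,w(b_i).$$

**Proof:** Start with $U_i$ equal to the support of $x^i$. From the paths of Lemma 2.2, keep those that end at a basic $y$ with $w_{s(y)}<\pi^i_y$. Each has at least one arc, since $\pi^i_y\le w_y$. At this point $\ell_i\le\sum_{y\in\partial U_i} w_{s(y)}\le w(b_i)$.

Let $X=(U_i\cap B)\setminus W$. If $K|X|>|\partial U_i|$, then $W\cup U_i$ would be a larger set satisfying (4.3), because $\partial(W\cup U_i)\subseteq\partial W\cup\partial U_i$. So, using (2.1), $|X|\le|\partial U_i|/K\le w(b_i)/K$.

Discard the paths that meet $X$, and remove $X\setminus\{i\}$ from $U_i$. At most $|X|$ paths are lost, and only nodes of $X$ can join $\partial U_i$. Thus $\ell_i$ grows by at most $2\rho|X|$, and (1), (2) and (4) hold.

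Finally, keep only those nodes of $U_i$ that are reachable within $U_i$ from $G_i\cup\{i\}$. This preserves the gain paths, adds nothing to $\partial U_i$, and gives (3). ∎

We come to the main estimate. It bounds the total cost of making the trivial choice $U=\{i\}$ in (4.1) for every long row. Put

$$\Phi_i=\pi^i(Y_i)+w(G_i)-|G_i|\ \ge 0 .$$

**Lemma 4.5:**

$$\sum_{i\in B}\big(w(F_i)+\pi^i(\partial i)\big)\ \le\ (c-2)\,\pi(R)+\sum_{i\in B}\Big(\frac c2\,w(Q_i)+\Phi_i\Big)+c\rho(K+1)|B| .$$

**Proof:** Simply counting the arcs that enter a basic column would give $c-1$ in place of $c-2$. We recover the difference in two halves, from the first two long rows whose sets reach the column.

Order $B$ arbitrarily. Call the columns of $R\setminus N(W)$ *ordinary*. For $i\in B$ we say that:

- $i$ *visits* column $j$ if $j\in N(U_i)$;
- $i$ *serves* an ordinary column if it is among the first two visitors of that column;
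- $i$ *carries* a row $k\in R\setminus W$ if it is among the first two indices with $k\in U_i$.

These notions are linked as follows:

$$\text{if $i$ serves $j$, $k\in U_i\cap R$ and $a_{kj}\ne0$, then $i$ carries $k$.} \tag{4.4}$$

Indeed, $k\notin W$ because $j\notin N(W)$, and every $i'$ with $k\in U_{i'}$ visits $j$.

Let $C_i$ be the set of columns served by $i$, and $D_i$ the set of rows it carries. Define the *demand* $d^i_j$ to be $w_j$ if $j\in G_i$, and $\pi^i_j$ otherwise.

*Paying the demands.* We claim that for each $i$,

$$d^i(C_i)\le\sum_{k\in D_i}\pi^i(\partial k)+\Phi_i . \tag{4.5}$$

Regard the right side as a collection of funds. Each carried row $k$ has $\pi^i(\partial k)$, each $y\in Y_i$ has $\pi^i_y$, and each gain path with first node $s$ has $w_s-1$. The fund of row $k$ can pay the price of any one column in $\partial k$. By Lemma 4.3(b), it can instead pay $\pi^i_k$.

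Consider first a served column $j$ on no gain path. If $j\in U_i$, then row $j$ is carried by (4.4), and pays for it. Otherwise $j\in Y_i$, and its own fund pays.

Now consider a gain path $j_0,\dots,j_t$. We use only its own fund and the funds of its rows. If $j_h$ is served and $h\ge1$, then $j_{h-1}\notin W$. So row $j_{h-1}$ is short by Lemma 4.4(1), and is carried by (4.4).

**Case 1** (all of $j_0,\dots,j_t$ are served): Let row $j_{h-1}$ pay for $j_h$, for each $h\ge1$. Since $\pi^i_{j_0}\le w_{j_0}<\pi^i_{j_t}$, the price strictly increases along some arc $j_{h-1}\to j_h$. Lemma 4.3(b) then gives $\pi^i(\partial j_{h-1}\setminus\{j_h\})>0$. By Lemma 4.3(a), that row has at least $1$ left over. With the fund of the path, this pays the demand $w_{j_0}$.

**Case 2** ($j_f$ is the first node not served): For each served $j_h$ with $h>f$, use row $j_{h-1}$. For $h<f$, row $j_h$ is carried by (4.4), and we let it pay $\pi^i_{j_h}$. No row is used twice. If $f\ge1$, it remains to pay $w_{j_0}-\pi^i_{j_0}$. Here $j_0$ is short and reaches a node of positive price, so $\pi^i_{j_0}\ge1$ by Lemma 4.3(a) and (c). The fund of the path therefore suffices.

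The gain paths are disjoint, so (4.5) follows.

*Charging the arcs.* Place charges on each arc $k\to j$ as follows.

- If $k\in B$, place two charges labeled $k$. Each has size $\pi^k_j/2$ if $j$ is basic, and $w_j/2$ otherwise.
- If $k\in R\setminus W$, place one charge of size $\pi^i_j/2$, labeled $i$, for each $i$ that carries $k$.
- If $k\in R\cap W$, place two unlabeled charges of size $\pi_j/2$.

The total of all charges is

$$\sum_{i\in B}\big(w(F_i)+\pi^i(\partial i)\big)+\frac12\sum_{i\in B}\sum_{k\in D_i}\pi^i(\partial k)+\sum_{k\in R\cap W}\pi(\partial k). \tag{4.6}$$

Each arc into $j$ has at most two charges. Their sizes are at most $w_j/2$, and at most $\pi_j/2$ if $j$ is basic. Every label on such an arc is a visitor of $j$, and all the charges are labeled when $j\notin N(W)$.

Let the *load* of $j$ be the total charge on its entering arcs. Every column is of one of the following four types.

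(i) *$j\in B\cup\partial W$.* The load is at most $c\rho$. By (4.3) there are at most $(K+1)|B|$ such columns.

(ii) *$j\in R\cap W$.* The load is at most $(c-1)\pi_j$. By Lemma 4.3(b), this is at most $(c-2)\pi_j+\pi(\partial j)$.

(iii) *$j$ is non-basic and not in $\partial W$.* Let $t$ be its number of visitors, which is the number of $i$ with $j\in Q_i$. We show that the load is at most $tcw_j/2$. This is clear for $t=0$ and for $t\ge2$. Suppose that $i$ is the only visitor. If $j\notin F_i$, each of the at most $c$ entering arcs has at most one charge. If $j\in F_i$, the arc $i\to j$ contributes $w_j$, and every other charge has size $\pi^i_j/2=0$.

(iv) *$j$ is ordinary.* We show that the load is at most

$$(c-2)\pi_j+\frac12\sum_{i\text{ serves }j}d^i_j. \tag{4.7}$$

Let $t\le2$ be the number of servers. There are at most $2(c-2)+t$ charges on arcs into $j$. For $t=0$ there are none, and for $t=2$ there are at most $2(c-1)$. For $t=1$, only an arc leaving the unique visitor can have two charges, so there are at most $c\le2c-3$.

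Let $i$ be a server with $j\notin G_i$. By Lemma 4.4(3) there is an arc $k\to j$ with $k\in U_i$. As $k\notin W$, Lemma 4.4(2) shows that $k=i$ or $k$ is short. In the latter case $i$ carries $k$, by (4.4). Either way the arc has a charge labeled $i$, of size $d^i_j/2$. Set aside one such charge for each of these servers.

For each server $i$ with $j\in G_i$, set aside any further charge, if one remains. Its size is at most $w_j/2=d^i_j/2$. At most $2(c-2)$ charges are left, each of size at most $\pi_j/2$. This proves (4.7).

Adding the four types shows that (4.6) is at most

$$c\rho(K+1)|B|+(c-2)\pi(R)+\sum_{k\in R\cap W}\pi(\partial k)+\frac c2\sum_{i\in B} w(Q_i)+\frac12\sum_{i\in B} d^i(C_i).$$

Apply (4.5) to the last sum, cancel the terms shared with (4.6), and use $\Phi_i/2\le\Phi_i$. ∎

**Proof of Theorem 4.1:** Taking $U=\{i\}$ and $U=U_i$ in (4.1) gives

$$g_i\le w(F_i)+\pi^i(\partial i),\qquad g_i\le w(Q_i)+\pi^i(Y_i)+\rho|G_i| .$$

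The second bound uses that $F_i\subseteq Q_i$ and that $\pi^i$ vanishes on $F_i$. Put $\theta=(2\rho-2)/(c+2\rho-2)$. Then $0<\theta<1$ and

$$\alpha=(1-\theta)\rho=1+\theta\,\frac{c-2}2 .$$

Combine the two bounds on $g_i$ with coefficients $\theta$ and $1-\theta$, sum over $i$, and apply Lemma 4.5. The result is

$$\sum_{i\in B} g_i\le\theta(c-2)\pi(R)+\sum_{i\in B}\Big(\alpha w(Q_i)+\pi^i(Y_i)+\theta\big(w(G_i)-|G_i|\big)+\alpha|G_i|\Big)+c\rho(K+1)|B| .$$

The first term is at most $(\alpha-1)S$ by Lemma 4.3(d). The $i$th summand is at most $\alpha\ell_i$, since $\theta<1\le\alpha$. So (4.2) is at most $\alpha\big(S+\sum_i\ell_i\big)+3c\rho K|B|$. By Lemmas 4.2 and 4.4, this is at most

$$\Big(\alpha\Big(1+\frac{2\rho}K\Big)\Big(1+\frac\rho K\Big)+\frac{3c\rho}K\Big)\mathrm{OPT}.$$

The factor is below $\alpha+\varepsilon$ once $K$ is large enough in terms of $c$, $\rho$ and $\varepsilon$. ∎

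## 5. Conclusions and Extensions

Under (MP) and a fixed weight ratio, the approximability of WSP and ORWSP is now determined for every column bound. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exact algorithm for equal weights does not extend to any fixed pair of distinct positive rational weights, however close, once three non-zeros per column are allowed.

With unrestricted columns, no polynomial heuristic can then guarantee a smaller constant ratio than that obtained by ignoring the weights. This includes the heuristics proposed by McCormick and Chang. With sparse columns a better guarantee is possible for the whole matrix, although it remains impossible for a single row. Thus the two problems, which have the same complexity in every case that McCormick and Chang considered, differ in approximability.

The Pricing Algorithm serves to locate the threshold, and its exponent is far too large for practice. We do not know whether ratio $\alpha+\varepsilon$ can be reached with an exponent independent of $\rho$ and $\varepsilon$, or whether ratio exactly $\alpha$ can be reached in polynomial time. It would also be interesting to remove the randomization from Corollary 3.4.
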